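# Type-Based Lotteries, Myopic Abstention, and the Long-Run Level of Decentralization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blockchain that pays its most capable participants concentrates stake, but large holders may abstain when their presence depresses the token value. Ferraioli, Penna, Schneider and Ventre model this feedback with myopic players. They argue that type-favoring lotteries return infinitely often to a region of low decentralization, and that nearly deterministic ones reach the minimum. We sharpen both results for winner-take-all lotteries with weights $\tau_i^\gamma$, where $\tau_i$ is the type of player $i$ and $\gamma>0$ is any finite exponent. We use Nakamoto-type indices. We assume that the token value increases strictly with the index and that a fall in value outweighs one reward.

First, let $D$ be the largest index of a suffix of the sorted weight vector. Under the stage equilibrium computed by those authors, decentralization is almost surely at most $D$ from some round on. Under the value-maximizing suffix equilibrium and for generic parameters, it eventually equals $D$.

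Second, for distinct types we find two exact thresholds for $\gamma$. One determines when their equilibrium collapses to minimum decentralization with positive probability. The other determines when every selection of pure equilibria collapses almost surely.

## 1 Introduction

Paying for performance moves tokens toward the most capable players. If the token value responds to concentration, those players have a reason to step aside, since abstention protects what they already own. How much decentralization can this self-restraint sustain?

Ferraioli, Penna, Schneider and Ventre [1] study the question for the policy $\mu_\tau^\gamma$, which selects a participant with probability proportional to $\tau_i^\gamma$. Their Theorem 4 groups players into priority classes and states that decentralization returns infinitely often to the region below a bound $w$ given by the class sizes. Their Theorem 5 states that the nearly deterministic policy $\mu^*$ *fails*: on some instance, decentralization is minimal at late rounds with a probability that tends to one as the selection noise vanishes. Neither result identifies the long-run level of a given lottery, or the amount of noise that prevents failure.

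*Our contributions.* We keep their model, with the assumptions recorded in Section 3, and obtain three results.

**The long-run level.** For threshold indices, consider suffix equilibria that no group of abstainers can join without lowering the index. These include the equilibrium computed in [1]. Under any of them, decentralization is eventually at most an explicit number $D(p)$ at *every* round. For generic parameters, the best of them attains $D(p)$ at every late round (Theorem 1). This happens after a number of rounds linear in the initial stake, up to an exponentially small probability. For the Nakamoto index $D(p)\le w$, and there are instances with $D(p)=2$ and $w\ge n/2$.

**Exact failure thresholds.** For distinct types we define explicit exponents $\gamma_1,\dots,\gamma_n$. The equilibrium of [1] collapses with positive probability exactly when $\gamma>\max\{\gamma_1,\gamma_2\}$. All selections of pure equilibria collapse almost surely exactly when $\gamma>\max_j\gamma_j$. Both statements hold from every initial profile (Theorem 2).

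**General measures.** Consider any measure that is minimal when one participant holds nearly all the stake. With distinct types and suffix equilibria, collapse has probability one for all sufficiently large finite $\gamma$, with an explicit bound (Theorem 3).

## 2 Related Work

*Participation games.* The model, the use of suffixes in the stake order, and the question of failure come from [1], which builds on Chaidos, Kiayias and Markakis [2] and on Kiayias et al. [3]. More recently, Zhang [4] has studied a single-round game with upfront commitments, and Penna and Schneider [5] have studied validator incentives under a depleting reserve. We know of no later strengthening of Theorems 4 and 5 of [1].

*Evolution of stake.* Roşu and Saleh [6] show that shares are martingales under stake-proportional selection. Huang et al. [7] use stochastic approximation to prove monopolization under a nonlinear selection rule. In our setting the set of eligible winners jumps with the state, so the drift is discontinuous.

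*Methods.* We use fluid limits as in queueing theory [8, 9], which are closely related to stochastic approximation with differential inclusions [10]. Equating the derivatives of tied coordinates is a standard device there. Reaching an attracting region and then staying in it is a familiar argument for urns [11], and our lower bound resembles the majorization arguments for balanced allocations [12]. We prove the versions that we need and use no result of [1] in our proofs.

## 3 Model and Preliminaries

There are $n\ge2$ players with types $\tau_1\ge\dots\ge\tau_n\ge1$. Fix $\gamma\in(0,\infty)$ and define the *weights* $p_i=\tau_i^\gamma$. For a vector $y$ and a set $Q$, write $y_Q$ for the restriction and $y(Q)=\sum_{i\in Q}y_i$.

At round $t$ the stakes are $\sigma^{(t)}$ and a set $P^{(t)}$ participates. Participant $i$ wins with probability $p_i/p(P^{(t)})$ and receives the whole budget, which is constant and normalized to one. Initial stakes are positive and have total $S$.

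**Definition 1 (Threshold index).** Fix $\rho\in(0,1)$. The index $d(y)$ of a positive vector $y$ is the least number of coordinates whose sum exceeds a $\rho$ fraction of the total. The empty vector has index $1$. The Nakamoto index is the case $\rho=1/2$.

This is the $\tau$-decentralization index of [1], with the threshold renamed. We use it everywhere except in Theorem 3.

The decentralization at round $t$ is $d^{(t)}=d(\sigma^{(t)}_{P^{(t)}})$, and the token value is $v(d^{(t)})$. A myopic player maximizes this value times the sum of her stake and her expected reward. She participates when indifferent.

**Assumption 1 (Alignment).** The function $v$ is positive and strictly increasing. A player whose entry lowers the index is strictly worse off for entering.

The second part comes from Assumption 4 of [1]. It holds at all rounds if $(\sigma_i^{(1)}+1)v(k)<\sigma_i^{(1)}v(k+1)$ for all $i$ and all $k<n$. Initial profiles are understood to be compatible with the assumption. A set $P$ is then a pure equilibrium at $\sigma$ exactly when

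$$
d(\sigma_{P\cup\{i\}})<d(\sigma_P)\ \text{ for } i\notin P,
\qquad
d(\sigma_{P\setminus\{i\}})\le d(\sigma_P)\ \text{ for } i\in P. \tag{1}
$$

In particular, everyone participates in an equilibrium of index $1$.

A *selection rule* chooses an equilibrium at each round before the winner is drawn. It may be randomized and may depend on the history. The system *collapses* if $d^{(t)}$ is minimal for all sufficiently large $t$.

**Definition 2.** A statement about round $t$ holds *from linear time on* if there are constants $C,c>0$ with the following property. For every $T\ge C(S+1)$, with probability at least $1-Ce^{-cT}$ the statement holds at all rounds $t\ge T$. The constants must not depend on the initial profile or on the selection rule.

Such a statement holds almost surely at all sufficiently late rounds.

## 4 Endogenous Participation

Complete proofs are in Appendix A.

### 4.1 Equilibria Characterization

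Rank the players by non-increasing stake, breaking ties arbitrarily. The *suffix* $P^{\ge j}$ with *cutoff* $j$ consists of ranks $j,\dots,n$. Put

$$
d_j(\sigma)=d(\sigma_{P^{\ge j}}),\qquad d_{n+1}(\sigma)=1,\qquad D(\sigma)=\max_{j\le n}d_j(\sigma).
$$

**Definition 3 (Stable suffix).** The suffix $P^{\ge r}$ is *stable* if $d_j<d_r$ for all $j<r$, and $d_{r+1}\le d_r$.

**Lemma 1.** *Every set $Q$ satisfies $d(\sigma_Q)\le D(\sigma)$. A suffix is stable if and only if it is an equilibrium and all its strict supersets have a smaller index.*

The following two suffixes are always stable.

- The *first-stop equilibrium* has the least cutoff $r$ with $d_{r+1}\le d_r$. Under Assumption 1, this is the output of the procedure in the proof of Lemma 2 of [1].
- The *best equilibrium* has the least cutoff $r$ with $d_r=D(\sigma)$. By Lemma 1, it maximizes the token value among all participation sets.

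They need not coincide. For the Nakamoto index and stakes proportional to $(100,10,1,1,1)$, their cutoffs are $1$ and $3$, and their indices are $1$ and $2$. The uniqueness asserted in Lemma 2 of [1] therefore does not hold, and each of our results specifies which equilibria it covers.

### 4.2 On the Long-Run Level

We apply $d_j$ and $D$ also to the weight vector $p$. Let $\underline d_j(p)$ be the least number of weights among $p_j,\dots,p_n$ whose sum is *at least* a $\rho$ fraction of their total. Thus $d_j(p)-1\le\underline d_j(p)\le d_j(p)$. Call the instance *regular* if $\underline d_j(p)=d_j(p)$ for all $j$.

For fixed $p$, all but finitely many $\rho$ give regular instances. For fixed $\rho$ and distinct types, so do all but finitely many $\gamma$. Indeed, the share of the $m$ heaviest members of a suffix with more than $m$ members increases strictly with $\gamma$.

**Theorem 1.** *Under Assumption 1, suppose that a stable suffix participates at every round. From linear time on,*

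$$
\underline d_j(p)\le d_j(\sigma^{(t)})\le D(p)\qquad\text{for all } j\le n. \tag{2}
$$

*Consequently, from linear time on:*

*(a) $\max\{\underline d_1(p),\underline d_2(p)\}\le d^{(t)}\le D(p)$;*

*(b) if the instance is regular and the best equilibrium is always played, then $d^{(t)}=D(p)$.*

*Proof idea.* Abstention slows down only the richest players, which gives the lower bound. The difficulty in the upper bound is that tied players can abstain in turn, and so keep a suffix more equal than its weights. We take the shortest suffix that reaches the largest index. Its minimality forces its richest member, and everyone tied with her, to participate. The suffix then grows in proportion to $p$, which is incompatible with an index above $D(p)$.

For the types $(7,\dots,1)$ simulated in [1] and the Nakamoto index, the bounds in (a) coincide at $\gamma=1,2,3,4$. The levels are $3,2,2,1$, respectively.

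**Remark 1 (Comparison with $w$).** The classes $W_1,W_2,\dots$ of [1] are chosen so that the first class present wins with probability above $1/2$. Hence each member of a class outweighs all later classes together. For the Nakamoto index, $w=\max_i(\lfloor|W_i|/2\rfloor+1)$. If the first class meeting a set has $s$ members in it, the heaviest $\lfloor s/2\rfloor+1$ of them outweigh the rest of the set. So $D(p)\le w$.

The gap can be linear in $n$. Take $p_i\propto(2/3)^i$ and $n\ge3$. Since $p_{i+1}+p_{i+2}>p_i$, the first $n-1$ players lie in one class, and $w\ge n/2$. On the other hand $\underline d_1(p)=D(p)=2$, so the level is exactly $2$.

For other thresholds the bound $w$ can fail. With $p=(2,1)$ and $\rho=0.9$, singleton classes give $w=1$, whereas the level is $2$.

The next two examples show that neither the interval in (a) nor the stability hypothesis can be removed.

**Example 1.** Let $p=(100,4,1,1,1,1,1)$ and $\rho=0.49$. The instance is regular, and the bounds in (a) are $2$ and $3$. Under the first-stop equilibrium, $d^{(t)}$ almost surely takes both values infinitely often.

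**Example 2.** Let $p=(16,10,10,10,1,1,1)$ and $\rho=1/2$, so that $D(p)=2$. Select the three poorest players whenever they form an equilibrium, and select the best equilibrium otherwise. Then almost surely $d^{(t)}\ge3$ infinitely often.

### 4.3 On the Thresholds for Failure

Suppose that the types are distinct, and define

$$
\gamma_j=\inf\Big\{s>0:\ \tau_j^{\,s}>\rho\sum_{i\ge j}\tau_i^{\,s}\Big\}.
$$

These numbers are finite. By the monotonicity noted above, $\gamma>\gamma_j$ if and only if $d_j(p)=1$.

**Theorem 2.** *Suppose that Assumption 1 holds and that the types are distinct.*

*(a) If $\gamma>\max_j\gamma_j$, then under every selection of pure equilibria, suffixes or not, everyone participates and $d^{(t)}=1$ from linear time on. Otherwise, under the best equilibrium, collapse has probability zero from every initial profile.*

*(b) Suppose that the first-stop equilibrium is played. If $\gamma>\max\{\gamma_1,\gamma_2\}$, collapse has positive probability from every initial profile, and its probability from the profile $Lp$ tends to one as $L\to\infty$. Otherwise, collapse has probability zero from every initial profile.*

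*Proof idea.* A player abstains only if some group of substantially poorer players has index at least two. When $D(p)=1$, an induction from the lowest type rules out such groups. For (b), stakes can be steered into the collapse region along geometric profiles, at which nobody abstains.

**Example 3.** Let $\tau_i=n/i$, $\gamma=3$ and $\rho=1/2$. Since $\sum_{i\ge2}i^{-3}<1$ and $\sum_{i\ge3}i^{-3}<1/8$, the first-stop equilibrium collapses with probability close to one from $Lp$ for large $L$. However, the suffix of $p$ with cutoff $\lceil n/2\rceil$ has at least $n/2$ members, whose weights are within a factor of $8$. By (2), the best equilibrium eventually keeps $d^{(t)}\ge n/32$ from the same profile. Here failure is a matter of coordination.

Probability-one collapse at finite $\gamma$ also extends beyond threshold indices. The hypothesis on $d$ below is the consequence of Conditions 1 and 2 of Assumption 3 in [1] that is used there to prove Theorem 5.

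**Theorem 3.** *Let $\theta\in(0,1)$, and let $d$ be any measure that is minimal whenever one participant holds more than a $\theta$ fraction of the participating stake. Let $v$ be nonnegative and non-decreasing. Suppose that a nonempty suffix equilibrium is played at every round. If $p_{i+1}\le qp_i$ for all $i<n$, where $q<1$ and*

$$
\frac{q}{(1-q)^2}<\frac{1-\theta}{\theta},
$$

*then everyone participates and $d^{(t)}$ is minimal from linear time on.*

## 5 Conclusions

Under stable suffix equilibria, abstention can preserve the decentralization already present in a suffix of the weights, but in the long run it creates no more. The table summarizes the results for threshold indices, under Assumption 1, on regular instances with distinct types.

| Selection | Long-run decentralization | Collapse |
|---|---|---|
| Best | exactly $D(p)$ | almost surely if $\gamma>\max_j\gamma_j$, probability zero otherwise |
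| First-stop | between $\max\{d_1(p),d_2(p)\}$ and $D(p)$ | positive probability iff $\gamma>\max\{\gamma_1,\gamma_2\}$ |
| Arbitrary | can exceed $D(p)$ | almost surely for all selections iff $\gamma>\max_j\gamma_j$ |

We have not determined the first-stop collapse probability between the two thresholds. We also leave open whether stake shares converge when abstention persists.

## References

1. D. Ferraioli, P. Penna, M. Schneider, C. Ventre. Blockchain monetary policy, strategic participation, and the dynamics of decentralization. arXiv:2512.16514.
2. P. Chaidos, A. Kiayias, E. Markakis. Blockchain participation games. WINE 2023.
3. A. Kiayias, E. Koutsoupias, F. Marmolejo-Cossío, A.-P. Stouka. Balancing participation and decentralization in proof-of-stake cryptocurrencies. SAGT 2024.
4. Z. Zhang. Blockchain participation games with upfront contribution commitment. arXiv:2610.24697.
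5. P. Penna, M. Schneider. Reserve depletion and security runway in proof-of-stake systems. AFT 2026.
6. I. Roşu, F. Saleh. Evolution of shares in a proof-of-stake cryptocurrency. *Management Science* 67, 2021.
7. Y. Huang, J. Tang, Q. Cong, A. Lim, J. Xu. Do the rich get richer? Fairness analysis for blockchain incentives. SIGMOD 2021.
8. J. G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Annals of Applied Probability* 5, 1995.
9. J. G. Dai, G. Weiss. Stability and instability of fluid models for reentrant lines. *Mathematics of Operations Research* 21, 1996.
10. M. Benaïm, J. Hofbauer, S. Sorin. Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization* 44, 2005.
11. B. M. Hill, D. Lane, W. Sudderth. A strong law for some generalized urn processes. *Annals of Probability* 8, 1980.
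12. Y. Azar, A. Z. Broder, A. R. Karlin, E. Upfal. Balanced allocations. *SIAM Journal on Computing* 29, 1999.

## A Proofs

### A.1 Proof of Lemma 1

We claim that for every nonempty $Q\subseteq P^{\ge r}$ there is $j\ge r$ with $|P^{\ge j}|\ge|Q|$ and $d_j\ge d(\sigma_Q)$.

If $d(\sigma_Q)=1$, take $j=r$. Otherwise let $m=d(\sigma_Q)-1$, let $b$ be the rank of the $m$-th member of $Q$, and put $j=b-m+1\ge r$. Ranks $j,\dots,b$ hold no more than the first $m$ members of $Q$. The ranks after $b$ include all the other members of $Q$. So $|P^{\ge j}|\ge|Q|$, and the first $m$ members of $P^{\ge j}$ hold at most a $\rho$ fraction of its stake. This proves the claim.

Taking $r=1$ gives $d(\sigma_Q)\le D(\sigma)$. By comparing sizes, the claim also gives two further bounds:

- a strict superset of $P^{\ge r}$ has index at most $\max_{j<r}d_j$;
- removing one member of $P^{\ge r}$ leaves index at most $\max\{d_r,d_{r+1}\}$.

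Hence a stable suffix satisfies (1), and its strict supersets have a smaller index. The converse follows by considering $P^{\ge r+1}$ and the longer suffixes. ∎

### A.2 Fluid paths

Assign to every positive profile $y$ a family $\mathcal A(y)$ of nonempty *admissible* sets, with $\mathcal A(\lambda y)=\mathcal A(y)$ for $\lambda>0$. Let $\overline{\mathcal A}(z)$ consist of the sets that are admissible at profiles arbitrarily close to $z$. Since there are finitely many sets, $\overline{\mathcal A}(z')\subseteq\overline{\mathcal A}(z)$ for all $z'$ near $z$.

Let $\pi_Q\in\mathbb R^n$ be the winner distribution when $Q$ participates. A *fluid path* is a function

$$
x(u)=\int_0^u\sum_Q\alpha_Q(s)\,\pi_Q\,ds,\qquad 0\le u\le1,
$$

where the $\alpha_Q$ are measurable and nonnegative. For almost every $u$ we require that they sum to one, and that $\alpha_Q(u)=0$ unless $Q\in\overline{\mathcal A}(x(u))$.

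**Lemma 2.** *Let $O$ be an open set containing $x(1)$ for every fluid path $x$. If all participation sets are admissible, then $\sigma^{(t+1)}/t\in O$ from linear time on. Moreover, almost surely on the event that all but finitely many participation sets are admissible, $\sigma^{(t+1)}/t\in O$ for all large $t$.*

*Proof.* Let $N_Q(s)$ count the rounds up to $s$ with participation set $Q$, and write

$$
\sigma^{(s+1)}=\sigma^{(1)}+\sum_QN_Q(s)\pi_Q+M^{(s)}.
$$

Each coordinate of $M$ is a martingale with increments bounded by one. We claim that there is $\eta>0$ such that every admissible history of length $t$ with

$$
S+1\le\eta t,\qquad\max_{s\le t}\|M^{(s)}\|_\infty\le\eta t
$$

satisfies $\sigma^{(t+1)}/t\in O$.

Otherwise, take a counterexample of length $t_k$ for each $\eta=1/k$, so that $t_k\to\infty$. After linear interpolation, the functions $u\mapsto N_Q(t_ku)/t_k$ are non-decreasing and $1$-Lipschitz, and they sum to $u$. By the Arzelà–Ascoli theorem, along a subsequence they converge uniformly to functions $a_Q$. The rescaled stakes then converge uniformly to $x=\sum_Qa_Q\pi_Q$.

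If $Q\notin\overline{\mathcal A}(x(u))$, then $Q$ is inadmissible on a neighborhood of $x(u)$. For large $k$ it is therefore unused on a fixed interval of rescaled time around $u$, and $a_Q$ is constant there. So $x$ is a fluid path with $\alpha_Q=a_Q'$. But $x(1)$ is a limit of points outside the open set $O$, a contradiction.

The maximal Azuma–Hoeffding inequality gives

$$
\Pr\Big[\max_{s\le t}\|M^{(s)}\|_\infty>\eta t\Big]\le2ne^{-\eta^2t/2}.
$$

Summing over $t\ge T$ proves the first assertion. The same inequality shows that $M^{(t)}=o(t)$ almost surely. The second assertion then follows from the same compactness argument, because finitely many inadmissible rounds do not affect the limits $a_Q$. ∎

For a fluid path, define

$$
g_i=\sum_{Q\ni i}\frac{\alpha_Q}{p(Q)},\qquad
g=\sum_Q\frac{\alpha_Q}{p(Q)},\qquad
G(u)=\int_0^ug,\qquad
h_j=\Big(\sum_{i\le j}\frac1{p_i}\Big)^{-1}.
$$

Almost everywhere, $x_i'=p_ig_i$, $0\le g_i\le g$ and $g\ge1/p([n])$. In particular $x_i\le p_iG$. We repeatedly use the fact that two Lipschitz functions have equal derivatives almost everywhere on the set where they agree.

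**Lemma 3.** *Let $x$ be a fluid path. If every admissible set contains a poorest player, then $x_i(u)>0$ for all $i$ and all $u>0$. If every admissible set is a suffix, then also:*

*(i) $x_1\ge\dots\ge x_n$;*

*(ii) $x_1/p_1\le\dots\le x_n/p_n$;*

*(iii) if, for all $u>0$, every set in $\overline{\mathcal A}(x(u))$ has at least $n-j+1$ members, then $x_j\ge h_jG$.*

*Proof.* Let $\xi=\min_ix_i$ and $I=\{i:x_i=\xi\}$. Every set in $\overline{\mathcal A}(x)$ meets $I$. Hence, almost everywhere,

$$
\xi'\sum_{i\in I}\frac1{p_i}=\sum_{i\in I}g_i\ge g.
$$

So $\xi\ge h_nG$, which proves positivity.

Now suppose that all admissible sets are suffixes. If $Q\in\overline{\mathcal A}(x)$ contains a player, it contains every player who is strictly poorer at $x$. Fix $i<l$.

(i) Almost everywhere on $\{x_i<x_l\}$ we have $g_i\ge g_l$, and thus $x_i'\ge x_l'$. So $(x_l-x_i)^+$ is non-increasing. It starts at zero, so it vanishes.

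(ii) Almost everywhere on $\{x_i>x_l\}$ we have $g_i\le g_l$. Almost everywhere on $\{x_i=x_l\}$ we have $p_ig_i=p_lg_l$, so again $g_i\le g_l$. Integrating gives the claim.

(iii) Let $I=\{i\le j:x_i=x_j\}$. A set $Q\in\overline{\mathcal A}(x)$ has some member $i\le j$. Either $i\in I$, or $x_i>x_j$ and then $j\in Q$. So $Q$ meets $I$, and the computation used for positivity gives $x_j'\ge h_jg$. ∎

### A.3 Proof of Theorem 1

For $1\le j\le n$ and $m\ge0$, define the linear form

$$
F_{j,m}(y)=\sum_{i\ge j+m}y_i-(1-\rho)\sum_{i\ge j}y_i.
$$

If $y^\downarrow$ is the non-increasing rearrangement of a positive vector $y$, then

$$
d_j(y)>m\iff F_{j,m}(y^\downarrow)\ge0. \tag{3}
$$

Rearrangement is continuous. So a strict sign of $F_{j,m}$ at a sorted vector decides (3) on a neighborhood of that vector.

Let the admissible sets be the stable suffixes, under any tie-breaking, and let $x$ be a fluid path. By Lemma 3, $x(u)$ is sorted and positive for $u>0$.

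*Lower bound.* Let $m=\underline d_j(p)-1$, so that $j+m\le n$ and $F_{j,m}(p)>0$. By Lemma 3(ii), for $u>0$,

$$
F_{j,m}(x)=\rho\sum_{i\ge j+m}x_i-(1-\rho)\sum_{i=j}^{j+m-1}x_i
\ \ge\ \frac{x_{j+m}}{p_{j+m}}\,F_{j,m}(p)>0. \tag{4}
$$

This step uses only that admissible sets are suffixes.

*Upper bound.* We prove that

$$
F_{j,m}(x(u))<0\qquad\text{for all } j\le n,\quad D(p)\le m\le n,\quad u>0. \tag{5}
$$

We use downward induction on $m$ and, for each $m$, downward induction on $j$. If $j+m>n$, then (5) follows from positivity. So let $j+m\le n$. Assume (5) for all pairs $(l,m+1)$, and for all pairs $(l,m)$ with $l>j$.

**Claim.** *If $u>0$ and $z=x(u)$ satisfies $F_{j,m}(z)\ge0$, then every set in $\overline{\mathcal A}(z)$ contains the players $j,\dots,n$.*

For $l\le j$ we have the identity

$$
F_{l,m}(z)-F_{l+1,m}(z)=z_{l+m}-(1-\rho)z_l. \tag{6}
$$

Since $F_{j,m}(z)\ge0>F_{j+1,m}(z)$, it gives $z_{j+m}>(1-\rho)z_j$. Let $a$ be the least index with $z_a=z_j$. Let $y$ be close to $z$, and let $r$ be a stable cutoff at $y$. We show that $r\le a$.

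- Suppose $a=j$. Then $F_{j,m-1}(z)=F_{j,m}(z)+z_{j+m-1}>0$, so $d_j(y)\ge m$. The inner induction hypothesis gives $d_l(y)\le m$ for all $l>j$. Stability therefore excludes $r>j$.
- Suppose $a<j$. For $a\le l<j$ we have $z_{l+m}\ge z_{j+m}>(1-\rho)z_l$. Summing (6) over these $l$ gives $F_{a,m}(z)>0$, so $d_a(y)\ge m+1$. The outer induction hypothesis gives $d_l(y)\le m+1$ for all $l$. Stability therefore excludes $r>a$.

Either $a=1$ or $z_{a-1}>z_a$. Hence the $a-1$ richest players at $y$ are $1,\dots,a-1$, and the suffix with cutoff $r$ contains players $a,\dots,n$. This proves the claim.

Put $f(u)=F_{j,m}(x(u))$. Near any $u>0$ with $f(u)\ge0$, the claim gives $x_i'=p_ig$ almost everywhere for all $i\ge j$. On such a neighborhood,

$$
f'=g\,F_{j,m}(p)<0,
$$

because $m\ge D(p)\ge d_j(p)$.

Suppose that $f(u_0)\ge0$ for some $u_0>0$. Since $f(0)=0$, the maximum of $f$ on $[0,u_0]$ is nonnegative and is attained at some $u_1>0$. But $f$ is strictly decreasing near $u_1$, so it is larger just before $u_1$. This contradiction proves (5).

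*Conclusion.* Let $O$ be the open set of positive $y$ such that, for all $j$,

$$
F_{j,\underline d_j(p)-1}(y^\downarrow)>0>F_{j,D(p)}(y^\downarrow).
$$

By (4) and (5), it contains the endpoint of every fluid path. Lemma 2 and (3) now give (2).

A stable suffix has index at least $\max\{d_1(\sigma^{(t)}),d_2(\sigma^{(t)})\}$, which gives (a). The best equilibrium has index $\max_jd_j(\sigma^{(t)})$, which gives (b). ∎

### A.4 Proof of Theorem 2

We first record a necessary condition for abstention.

**Lemma 4.** *Suppose that $y$ is positive, $i\notin Q$ and $d(y_{Q\cup\{i\}})<d(y_Q)$. Then there is a set $B\subseteq Q$, with a richest member $b$, such that $y_b<(1-\rho)y_i$ and $y_b\le\rho\,y(B)$.*

*Proof.* Let $m=d(y_Q)-1\ge1$, and let $b$ be the $m$-th richest member of $Q$. Let $B$ consist of $b$ and the members of $Q$ ranked after her, and put $R=y(B)-y_b$. The inequalities $d(y_Q)>m$ and $d(y_{Q\cup\{i\}})\le m$ read

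$$
R\ge(1-\rho)\,y(Q),\qquad R+\min\{y_b,y_i\}<(1-\rho)\big(y(Q)+y_i\big).
$$

Subtracting gives $\min\{y_b,y_i\}<(1-\rho)y_i$, and hence $y_b<(1-\rho)y_i$. The first inequality also gives $R\ge(1-\rho)y(B)$, that is, $y_b\le\rho\,y(B)$. ∎

*Collapse in (a).* Suppose that $\gamma>\max_j\gamma_j$, so $D(p)=1$. Let the admissible sets be all pure equilibria, and let $x$ be a fluid path. By Lemma 4 a poorest player never abstains, so $x(u)$ is positive for $u>0$.

We show by downward induction on $j$ that $x_j=p_jG$. Assume that $x_l=p_lG$ for all $l>j$, and let $\xi=\min_{i\le j}x_i$. Fix $u>0$, put $z=x(u)$, and take $i\le j$ with $z_i=\xi(u)$.

Suppose that some $Q\in\overline{\mathcal A}(z)$ omits $i$. Apply Lemma 4 along a sequence $y\to z$ at which $Q$ is admissible, and pass to a subsequence on which $B$ and $b$ are constant. In the limit,

$$
z_l\le z_b\le(1-\rho)\xi(u)<\xi(u)\quad\text{for } l\in B,
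\qquad z_b\le\rho\,z(B).
$$

The first chain gives $B\subseteq\{j+1,\dots,n\}$, so $z_B$ is proportional to $p_B$. The last inequality then gives $d(p_B)\ge2$. This contradicts Lemma 1, since $D(p)=1$.

Thus $i$ belongs to every set in $\overline{\mathcal A}(z)$. Consequently $\xi'=p_ig\ge p_jg$ almost everywhere, and $p_jG\le\xi\le x_j\le p_jG$. This completes the induction.

The coordinates of $x(1)$ sum to one, so every fluid path ends at $p/p([n])$. By (3), $D=1$ on a neighborhood of this point. Lemmas 1 and 2 give $d^{(t)}=1$ from linear time on, and (1) gives full participation.

*Probability zero in (a) and (b).* Call the process in which everyone always participates the *free walk*. Suppose that $\gamma\le\gamma_j$, so $F_{j,1}(p)\ge0$.

Since the weights are distinct, the strong law shows that the free walk is eventually sorted by player label. The value of $F_{j,1}$ along it is a random walk whose increments are i.i.d., bounded, not identically zero, and of nonnegative mean. Such a walk has limit superior $+\infty$ almost surely. By (3), the free walk therefore has $d_j\ge2$ infinitely often, from any starting profile.

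Fix $t_0$. Couple the actual process with the free walk started at $\sigma^{(t_0)}$, so that they agree until someone abstains. On the event that $d^{(t)}=1$ for all $t\ge t_0$, nobody abstains and they agree forever. This event therefore has probability zero whenever the selection rule guarantees $d^{(t)}\ge d_j(\sigma^{(t)})$.

The best equilibrium guarantees this for every $j$, and the first-stop equilibrium guarantees it for $j\in\{1,2\}$. A union over $t_0$ proves both assertions.

*Collapse in (b).* Suppose that $\gamma>\max\{\gamma_1,\gamma_2\}$. Then $p$ belongs to the open cone

$$
K=\{y>0:\ y_1>y_i\text{ for all } i\ge2,\quad F_{1,1}(y)<0,\quad F_{2,1}(y)<0\}.
$$

On $K$ we have $d_1=d_2=1$, so the first-stop equilibrium is full participation with index $1$.

Fix $z\in K$ and start the free walk within sup-distance one of $Lz$. Each linear form defining $K$ starts at distance of order $L$ from zero. Because $p\in K$, it also drifts strictly away from zero, so by the strong law its largest displacement in the opposite direction is almost surely finite. Hence the walk stays in $K$ forever with probability tending to one as $L\to\infty$. Taking $z=p$ proves the assertion about $Lp$.

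It remains to reach such a starting point from an arbitrary profile. Put $q_0=(1-\rho)/2$ and $z(q)=(1,q,\dots,q^{n-1})$ for $q\in[q_0,1]$. Then $z(q_0)\in K$.

Let $U$ be the open cone of positive profiles with the following property: for each $1\le m<n$, the first $m$ members of $P^{\ge1}$ hold a strictly smaller share of $P^{\ge1}$ than the first $m$ members of $P^{\ge2}$ hold of $P^{\ge2}$. On $U$ we have $d_2\le d_1$, so everyone participates. Every $z(q)$ lies in $U$, because

$$
\frac{1+\dots+q^{m-1}}{1+\dots+q^{n-1}}<\frac{1+\dots+q^{m-1}}{1+\dots+q^{n-2}}.
$$

By compactness, for large $L$ the cone $U$ contains every profile within sup-distance one of $L'z(q)$, for all $L'\ge L$ and $q\in[q_0,1]$. Take such an $L$, larger than all initial stakes, and consider the following sequence of winners.

1. Award each token to the last-ranked player, who always participates, until all stakes lie in $[L,L+1]$.
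2. Let $q$ decrease from $1$ to $q_0$. The vector $\ell(q)=Lq^{1-n}z(q)$ starts at $(L,\dots,L)$ and is non-decreasing in every coordinate as $q$ decreases. Whenever $\ell_i(q)$ reaches the stake of player $i$, award her a token.

In the second phase $\ell_i(q)\le\sigma_i\le\ell_i(q)+1$ for all $i$, so everyone participates. The sequence is finite and each award has positive probability. It ends within sup-distance one of $Lq_0^{1-n}z(q_0)$. For large $L$, the process then stays in $K$ with probability at least $1/2$. ∎

### A.5 Proof of Theorem 3

If the decentralization of a participation set is minimal, an abstainer cannot lose by entering. So every equilibrium played is a suffix that either equals $[n]$ or has no member holding more than a $\theta$ fraction of its stake. Take these suffixes as the admissible sets. This condition is scale-invariant even if $d$ is not.

Let $x$ be a fluid path. We show by downward induction on $j$ that

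$$
x_j(u)>\theta\sum_{i\ge j}x_i(u)\qquad\text{for all } u>0. \tag{7}
$$

Positivity gives the case $j=n$. Suppose that (7) holds for all larger indices. Since $x(u)$ is sorted, no cutoff larger than $j$ is admissible near it. Lemma 3(iii) gives $x_j\ge h_jG$, and therefore

$$
\frac{\sum_{l>j}x_l}{x_j}\le\sum_{i\le j}\sum_{l>j}\frac{p_l}{p_i}\le\sum_{i\le j}\sum_{l>j}q^{\,l-i}\le\frac q{(1-q)^2}<\frac{1-\theta}\theta.
$$

This proves (7). By Lemma 2, from linear time on the richest member of every suffix holds more than a $\theta$ fraction of it. Then only $[n]$ is admissible, and its decentralization is minimal. ∎

### A.6 Proofs for Examples 1 and 2

All statements below hold almost surely. By Lemmas 2 and 3 and the bound $\xi\ge h_nG$, every stake tends to infinity.

*Example 1.* We have $(d_1(p),d_2(p),d_3(p))=(1,2,3)$ and $D(p)=3$. By Theorem 1, eventually $d^{(t)}\in\{2,3\}$ and $d_3(\sigma^{(t)})=3$.

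Suppose that $d^{(t)}=2$ for all large $t$. A first-stop cutoff of at least $2$ would give index at least $d_3=3$, so eventually everyone participates. The shares then converge to $p/p([n])$. Near that point $d_1<d_2$, so the cutoff is not $1$, a contradiction.

Suppose instead that $d^{(t)}=3$ for all large $t$. Any two participants then hold at most a $\rho$ fraction of the total stake. Once all stakes exceed one, each winner therefore holds at most that fraction even after being paid. Every player wins infinitely often and her share falls between wins, so eventually $d_1\ge2$. A cutoff of at least $3$ requires $d_1<d_2<d_3=3$, so eventually the cutoff is at most $2$.

Take the suffixes with cutoffs $1$ and $2$ as admissible. Lemma 3 gives $x_1\ge x_2\ge\frac{50}{13}G$, while $x_i\le G$ for $i\ge3$. Hence

$$
x_1+x_2>5G\ge\sum_{i\ge3}x_i,\qquad x_2+x_3>3G+x_4\ge\sum_{i\ge4}x_i.
$$

By Lemma 2, eventually $d_1,d_2\le2$. This contradicts $d^{(t)}=3$. ∎

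*Example 2.* The lower bound in (2) uses only that suffixes are played. So eventually $d_1\ge2$ and $d_5=2$. The three poorest players then form an equilibrium exactly when $d_4=1$.

Suppose that $d^{(t)}\le2$ for all large $t$. When the best equilibrium is played at a late round, we have $D=2=d_1$, so its cutoff is $1$. Thus the cutoff is $5$ when $d_4=1$, and it is $1$ otherwise. Take these sets as admissible, and let $x$ be a fluid path.

If a suffix with cutoff $5$ lies in $\overline{\mathcal A}(x)$, then $x_4\ge x_5+x_6+x_7>x_5$, so that suffix is $\{5,6,7\}$. Hence

$$
x=(16A,10A,10A,10A,G,G,G),\qquad A(u)=\int_0^u\frac{\alpha_{[n]}}{p([n])}.
$$

Full participation lies in $\overline{\mathcal A}(x)$ only if $x_4\le x_5+x_6+x_7$. So $A'=0$ almost everywhere on $\{10A>3G\}$, which gives $10A\le3G$ throughout. Since $A(1)>0$, at $u=1$ we obtain

$$
x_1+x_2=26A<20A+3G=\sum_{i\ge3}x_i.
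$$

By Lemma 2, eventually $d_1\ge3$. Our supposition then forces cutoff $5$ and $d_4=1$ at all late rounds. At such rounds the fourth-largest stake exceeds the sum of the three smallest, so once all stakes exceed one, no winner overtakes it. The largest stake thus stays bounded, a contradiction. ∎
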